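# Clustering signed networks at the Kesten–Stigum rate on every measurement graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-way signed clustering when the measured pairs form an arbitrary graph with $n$ nodes and $m$ edges, and each sign is flipped with probability $(1-\gamma)/2$. If cluster labels are drawn independently, in any proportions, a parameter-free semidefinite program recovers all but $O(nk/\gamma^2)$ of the true signs in expectation. This bound does not depend on $m$, has no logarithmic factor, and needs no expansion or regularity. It becomes nontrivial at average degree of order $k^2/\gamma^2$, the order of the Kesten–Stigum threshold for Erdős–Rényi measurements. We also round the solution to a partition with almost no loss. For an arbitrary partition into any number of clusters, the rounded error is $O(\sqrt{nm}/\gamma)$. Finally, we recover $k$ uniformly random clusters exactly, in polynomial time, on every graph of vertex connectivity $\widetilde\Omega(k^3/\gamma^2)$. The main tool is a localized Grothendieck-type inequality, proved by making a matrix inverse a supermartingale.

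## 1 Introduction

A signed network records, for some pairs of nodes, whether they are similar or dissimilar. It is *weakly balanced* [9] if its nodes split into groups with positive edges inside groups and negative edges between them. Signed clustering asks for these groups when some of the signs are wrong.

Cucuringu, Davies, Glielmo and Tyagi [7] introduced the SPONGE algorithm for this task. Their experiments show the largest gains on sparse graphs with many clusters. Their theorems cover two equal clusters on an Erdős–Rényi graph of at least logarithmic degree. As further problems, they propose non-uniform sampling and noise, bounded degrees, and semidefinite programming (SDP).

We address these problems together, for any number of clusters and any measurement graph. The main difficulty is specific to weak balance. With two clusters, a true negative sign determines the label of one endpoint from the other. With many clusters it says almost nothing, yet it contributes as much noise as a positive one. The few informative edges must be found among many uninformative ones, and a general graph offers no spectral gap to help.

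**Contributions.**

- We bound the error of the basic SDP by a sum of local terms, one per node. For $k$ random clusters the sum is $O(nk/\gamma^2)$ on every graph (Theorem 1).
- We turn the solution into a partition without the square-root loss of hyperplane rounding (Theorem 2).
- We give what is, to our knowledge, the first polynomial-time exact recovery guarantee for $k\ge3$ clusters that assumes only connectivity of the measurement graph (Theorem 3).
- We prove lower bounds that delimit how far these results can be improved (Propositions 4 and 5).

**Paper outline.** Section 2 reviews related work and Section 3 describes the algorithms. Section 4 states the model and the error bounds. Section 5 treats exact recovery, Section 6 gives lower bounds, and Section 7 lists open problems. Complete proofs are in the appendices.

**Notation.** The measurement graph $G=(V,E)$ is simple, with $n$ nodes, $m$ edges and degrees $d_v$. The observed sign of $e$ is $A_e\in\{\pm1\}$. For a symmetric matrix $X$ and an edge $e=uv$, we write $X_e=X_{uv}$. The standard basis vectors are $\mathbf e_v$, and $\langle X,Y\rangle=\operatorname{Tr}(XY)$. We set
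$$\mathcal E=\{X\succeq0:\ X_{vv}=1\text{ for all }v\}.$$
The symbol $\lesssim$ hides an absolute constant.

## 2 Related literature

**Random measurement graphs.** Cucuringu, Singh, Sulem and Tyagi [8] extended the analysis of [7] to $k$ unequal clusters and to regularized operators on sparse Erdős–Rényi graphs. For uniform labels, the Kesten–Stigum (KS) threshold of this model is the average degree
$$d_{\rm KS}=k^2q(1-q)/\gamma^2,\qquad q=\eta+\gamma/k,$$
where $\eta=(1-\gamma)/2$ is the flip probability. It is conjectured to be the limit of efficient algorithms; see [18, 19]. Non-backtracking and Bethe Hessian methods reach KS thresholds in related block models [10, 19], using the locally tree-like structure of random graphs.

**Semidefinite programs.** We use the standard relaxation of correlation clustering [5, 20], which Mathieu and Schudy [17] studied on noisy complete graphs. Guédon and Vershynin [14] analyzed SDPs through Grothendieck's inequality. In our setting their argument already gives $O(\sqrt{nm}/\gamma)$ wrong signs, so that part of Theorem 1 is not new. Fei and Chen [11] obtained faster rates for block models, where the sampling is homogeneous.

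**Arbitrary measurement graphs.** The closest work is by Makarychev, Makarychev and Vijayaraghavan [16]. In a semi-random model on any graph, they find a clustering of cost $(1+\delta)\,\mathrm{OPT}+O_\delta(n\log^3n)$. Under further assumptions on the instance, they also recover the planted clustering approximately.

For two clusters, Abbe et al. [1] analyze SDP recovery through the spectral gap, and Globerson et al. [12] treat grids and related families. Guruswami et al. [15] handle every graph by expander decomposition. They discard $\varepsilon m$ edges and correct the rest, provided $m\gtrsim n\log^3n/(\varepsilon^5\gamma^4)$. None of these results gives an error of order $nk/\gamma^2$ on all graphs.

**Techniques.** Controlling an inverse under rank-one updates comes from the barrier method of Batson, Spielman and Srivastava [2]. Our confidence scores are inspired by second-order and log-determinant methods in online learning [4, 6]. Rounding with several hyperplanes follows [5, 13, 20]. Theorem 3 uses the vertex sampling theorem of Censor-Hillel et al. [3].

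## 3 A semidefinite formulation and its rounding

Encode a partition by the matrix with entry $1$ for pairs in the same cluster and $0$ otherwise. Whatever the number of clusters, this matrix lies in
$$\mathcal X=\{X\in\mathcal E:\ X_e\ge0\text{ for all }e\in E\}.$$
We solve
$$\widehat X\in\arg\max_{X\in\mathcal X}\ \sum_{e\in E}A_eX_e \tag{3.1}$$
and declare $e$ positive when $\widehat X_e>1/2$. Equivalently, (3.1) minimizes $\langle L^+-L^-,X\rangle$, where $L^\pm$ are the Laplacians of the observed positive and negative edges. SPONGE minimizes a regularized ratio of the same two forms.

The declared signs need not come from a partition. The following algorithm, which is given $\gamma$, produces one.

1. **Candidates.** Split $E$ into $E_1,E_2$ by fair coins. For $i=1,2$, let $X^{(i)}$ solve (3.1) with the terms of $E_i$ removed from the objective. Put $Q_i=\{e\in E_i:X^{(i)}_e>1/2\}$ and $Q=Q_1\cup Q_2$.
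2. **Confidence.** For each $i$, start from $H=I$ and scan $Q_i$ in a fixed order. At $e=uv$, put $b=\mathbf e_u-\mathbf e_v$ and let $r_e$ be $b^TH^{-1}b$ rounded up to an integer power of two. Update
$$H\leftarrow H+\frac{\gamma A_e}{2r_e}\,bb^T. \tag{3.2}$$
3. **Embedding.** Let $\widetilde X$ minimize over $\mathcal X$ the function
$$\Phi(X)=\sum_{e\in Q}\frac{1-X_e}{r_e}+\sum_{e\in E\setminus Q}X_e .$$
4. **Rounding.** Write $\widetilde X$ as a Gram matrix of unit vectors. Cut them with $T=\lceil\log_{3/2}(2+\gamma^2m/n)\rceil$ independent random hyperplanes, and output the cells.

Each update (3.2) keeps $H$ between $\frac12$ and $\frac32$ times its previous value. Hence $H\succ0$ throughout, and for rational $\gamma$ all numbers have polynomial length. We treat SDPs as solved exactly. An additive error of $1$ in the objective changes only constants.

## 4 Analysis under the SSBM on an arbitrary graph

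### 4.1 Signed stochastic block model

Fix $G$ and a partition of $V$. Let $P$ be the set of edges inside clusters and let $N=E\setminus P$. The true sign $x_e$ is $+1$ on $P$ and $-1$ on $N$. Independently for each edge, we observe $A_e=-x_e$ with probability $\eta<1/2$, and $A_e=x_e$ otherwise. Put $\gamma=1-2\eta$. The signed stochastic block model (SSBM) of [7] is the case $G\sim G(n,p)$ with equal clusters.

The *error* $\operatorname{err}$ of a sign estimate, or of a partition, is the number of edges to which it gives the wrong sign. This is meaningful on every graph, including disconnected ones, where the clusters themselves cannot be identified.

Let $d_v^+$ be the number of neighbours of $v$ in its own cluster. Discard isolated nodes and define, with $1/0=\infty$,
$$\mathcal R=\sum_{v\in V}\min\left\{\frac{\sqrt{d_v}}{\gamma},\ \frac{d_v}{\gamma^2d_v^+}\right\}. \tag{4.1}$$

### 4.2 Theoretical results

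**Theorem 1.** *For every graph and every partition, the signs declared by (3.1) satisfy*
$$\mathbb E\operatorname{err}\le642\,\mathcal R .$$
*Moreover $\mathcal R\le\sqrt{2nm}/\gamma$ always, and*
$$\mathbb E\,\mathcal R\le 2nk/\gamma^2$$
*in each of the following cases:*

*(a) $G$ is arbitrary and the labels are i.i.d. from any distribution on $\{1,\dots,k\}$;*

*(b) $G\sim G(n,p)$ for any $p$, and the partition is any fixed partition into $k$ clusters.*

With uniform labels there are $m/k$ within-cluster edges on average. The error is therefore at most a $\delta$ fraction of that number once the average degree exceeds $Ck^2/(\delta\gamma^2)$. For fixed $\delta$ and $\eta$ bounded away from zero, this is a constant multiple of $d_{\rm KS}$, whatever the graph.

**Remark 1.** Theorem 1 still holds if each edge has its own unknown flip probability $\eta_e\le\eta$. It also holds if an adversary who sees all the data then corrects any set of signs.

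**Proof sketch.** We compare the noise with a positive definite matrix $M$ built from the Laplacian of $P$. The noise is added to $M$ one edge at a time, with a small correction that keeps the matrix positive definite and makes its inverse a supermartingale. The corrections cost $O(\sum_vd_v(M^{-1})_{vv})$ in total. The entry $(M^{-1})_{vv}$ is small when $v$ has many neighbours in its cluster.

**Theorem 2.** *For every graph and every partition, the algorithm of Section 3 outputs a partition with*
$$\mathbb E\operatorname{err}\ \lesssim\ \mathcal R+\frac n{\gamma^2}\log\log\Big(16+\frac{\gamma^2m}{n}\Big).$$
*In particular, $\mathbb E\operatorname{err}\lesssim\sqrt{nm}/\gamma$ for any number and any sizes of clusters.*

In cases (a) and (b), the bound is $O(nk/\gamma^2)$ whenever $k\gtrsim\log\log(16+\gamma^2m/n)$. The output may have more than $k$ parts. This is unavoidable for worst-case partitions, because an all-negative input would otherwise pose a graph colouring problem.

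**Proof sketch.** Hyperplanes turn an SDP error $\varepsilon$ on a positive edge into a cut probability of order $\sqrt\varepsilon$. The weights $1/r_e$ remove this loss. One supermartingale shows that false candidates receive total weight $O(n/\gamma^2)$. A second shows that almost all true candidates receive large weight.

## 5 Exact recovery under the SSBM

To identify the clusters themselves, the graph must be well connected. For $k\ge3$, edge connectivity is not enough. Two large cliques sharing one node reveal how only one of the $k$ clusters continues across that node. Vertex connectivity does suffice.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the labels be i.i.d. uniform on $\{1,\dots,k\}$, where $k\ge2$, and let $G$ be $\lambda$-vertex-connected with*
$$\lambda\ \ge\ C\,k^2\log^2n\,\Big(\frac k{\gamma^2}+\log n\Big). \tag{5.1}$$
*Then a randomized polynomial-time algorithm, given $k$ and $\eta$, outputs the planted partition with probability at least $1-1/n$.*

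**Proof sketch.** We determine true signs one edge at a time, contracting known positive edges before each SDP. Connectivity implies that some remaining edge can be predicted reasonably well from a random set of about $n/\log n$ nodes. A majority vote over disjoint such sets makes the prediction almost certain. We find this edge by *simulating* the model. The order of the edges is then independent of the real data, so the same data can be used at every step.

## 6 Lower bounds

**Proposition 4.** *Let $\gamma\le1/2$ and $k\ge2$, and let the labels be i.i.d. uniform.*

*(a) On any $\lfloor k/\gamma^2\rfloor$-regular graph, every estimator has $\mathbb E\operatorname{err}\gtrsim n/\gamma^2$.*

*(b) For even $n\ge10k$ and $1\le\lambda<n/2$, there is a $\lambda$-vertex-connected graph on which every estimator misses the partition with probability at least $\frac1{10}\exp(-24\lambda\gamma^2/k^2)$.*

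Thus, for fixed $k$ and $\gamma\le1/2$, the rate in Theorem 1(a) is the best possible up to a constant. The conclusion of Theorem 3 requires $\lambda\gtrsim k^2\log n/\gamma^2$.

When the number of clusters is unrestricted, a standard type of reduction shows that the exponent in $\sqrt{nm}$ is optimal under the planted clique conjecture.

**Proposition 5.** *Let $G$ be complete, $\eta=1/3$ and $\varepsilon\in(0,1)$. Suppose a polynomial-time algorithm has $\mathbb E\operatorname{err}\le n^{3/2-\varepsilon}$ for all partitions and all large $n$. Then a clique of size $\lfloor h^{(1-\varepsilon)/2}\rfloor$ planted in $G(h,1/2)$ can be found in polynomial time with probability $1-o(1)$.*

**Remark 2.** Exhaustive search attains error $O(n\log k/\gamma^2)$, by a union bound over $k^n$ labellings. An efficient algorithm with error $o(nk/\gamma^2)$ as $k\to\infty$ would identify almost all within-cluster edges far below $d_{\rm KS}$. We therefore expect the factor $k$ to be optimal in polynomial time, but this rests on the KS conjecture and is not proved here.

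## 7 Discussion and future directions

Up to constants, the average degree conjectured to be necessary on an Erdős–Rényi graph suffices to recover most signs efficiently on every graph. Three questions remain.

1. Can the $\log\log$ term in Theorem 2 be removed?
2. For fixed $k$, does vertex connectivity $O(\log n/\gamma^2)$ suffice in Theorem 3?
3. Can error $O_k(n/\gamma^2)$ be attained efficiently when the graph and the $k$-partition are both adversarial, already for $k=3$?

## Appendix A. Tools

**Fact A (hyperplanes [13]).** A random hyperplane separates unit vectors with inner product $t$ with probability $\arccos(t)/\pi\le\sqrt{1-t}$.

**Fact B (vertex sampling [3]).** There are absolute constants $c_0,C_0>0$ such that the following holds. Keep each node of a $\lambda$-vertex-connected $n$-node graph independently with probability $p$, where $\lambda p^2\ge C_0\log n$. With probability at least $1-n^{-3}$, the induced subgraph has vertex connectivity at least $c_0\lambda p^2$.

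**Fact C (two-point bound [21, Chapter 2]).** For any test between two distributions $\mu$ and $\mu'$, the two error probabilities sum to at least $\frac12\exp(-\mathrm{KL}(\mu\|\mu'))$.

## Appendix B. Proof of Theorem 1

### Step 1: A localized Grothendieck-type inequality

**Lemma 1.** *Consider a loopless multigraph with degrees $d_v$. Let $(\xi_e)$ be independent, centered, finitely valued random variables with $|\xi_e|\le2$ and $\mathbb E\xi_e^2\le1$. For every fixed $M\succ0$,*
$$\mathbb E\max_{X\in\mathcal E}\Big\{2\sum_e\xi_eX_e-\langle M,X\rangle\Big\}\le80\sum_vd_v\,(M^{-1})_{vv}.$$

*Proof.* Order the edges and put $M_0=M$. Suppose $M_{j-1}\succ0$ has been built from the first $j-1$ variables, and let $e=uv$ be the next edge. Write $R=M_{j-1}^{-1}$, $a_e=R_{uu}$ and $b_e=R_{vv}$. Define
$$s_e=(b_e/a_e)^{1/4},\qquad f_e=s_e\mathbf e_u-s_e^{-1}\mathbf e_v,\qquad \rho=f_e^TRf_e,\qquad y_e=\min\{2,10\rho\}.$$
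These quantities are independent of $\xi_e$. Since $R\succ0$,
$$\rho=2\sqrt{a_eb_e}-2R_{uv}\le4\sqrt{a_eb_e}.$$

Set $z=\xi_e+y_e$ and $M_j=M_{j-1}+zf_ef_e^T$. If $y_e=2$, then $z\ge0$. Otherwise $\rho<1/5$, so $z\rho\ge-2/5$. In both cases $M_j\succ0$, and the Sherman–Morrison formula gives
$$M_j^{-1}=R-\frac z{1+z\rho}\,Rf_ef_e^TR .$$

The coefficient $z/(1+z\rho)$ has nonnegative conditional mean. This is clear if $y_e=2$. Otherwise $z/(1+z\rho)\ge z-2\rho z^2$, whose conditional mean is at least
$$y_e-2\rho(1+y_e^2)\ge y_e-10\rho=0.$$
By induction,
$$\mathbb E\,M_j^{-1}\preceq M^{-1}\quad\text{for all }j. \tag{B.1}$$

The final matrix has nonnegative inner product with every $X\in\mathcal E$. Also $f_e^TXf_e=s_e^2+s_e^{-2}-2X_e$. Therefore
$$2\sum_e\xi_eX_e-\langle M,X\rangle\le\sum_e\xi_e(s_e^2+s_e^{-2})+\sum_ey_e\,f_e^TXf_e .$$
The first sum on the right does not involve $X$ and has mean zero. In the second,
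$$y_e\le40\sqrt{a_eb_e},\qquad f_e^TXf_e\le2(s_e^2+s_e^{-2})=\frac{2(a_e+b_e)}{\sqrt{a_eb_e}}.$$
Each term is thus at most $80(a_e+b_e)$, uniformly in $X$. Take expectations and apply (B.1). ∎

### Step 2: A bound for the SDP

We work in slightly greater generality, for later use. Allow parallel edges. Replace the $A_e$ in (3.1) by independent, finitely valued $B_e\in[-1,1]$ with $x_e\mathbb EB_e\ge\gamma$.

Let $X^*$ be the matrix of the planted partition, let $L_P$ be the Laplacian of $P$, and put $\Delta_e=|\widehat X_e-X^*_e|$.

**Lemma 2.** *For every diagonal $\Omega\succ0$,*
$$\gamma\,\mathbb E\sum_e\Delta_e\le\operatorname{Tr}\Omega+80\sum_vd_v\Big[\big(\tfrac\gamma2L_P+\Omega\big)^{-1}\Big]_{vv}.$$

*Proof.* Since $\widehat X_e\in[0,1]$, we have $\widehat X_e-X_e^*=-x_e\Delta_e$. Optimality gives
$$\sum_eB_e(\widehat X_e-X_e^*)\ge0. \tag{B.2}$$
With $\xi_e=B_e-\mathbb EB_e$, it follows that $\gamma\sum_e\Delta_e\le\sum_e\xi_e(\widehat X_e-X_e^*)$.

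For $M=\frac\gamma2L_P+\Omega$ we have $\langle M,\widehat X\rangle=\gamma\sum_{e\in P}\Delta_e+\operatorname{Tr}\Omega$. Hence
$$2\gamma\sum_e\Delta_e\le\Big(2\sum_e\xi_e\widehat X_e-\langle M,\widehat X\rangle\Big)+\gamma\sum_e\Delta_e+\operatorname{Tr}\Omega-2\sum_e\xi_eX^*_e .$$
The last sum has mean zero, and Lemma 1 bounds the mean of the bracket. ∎

This also justifies Remark 1. Correcting a sign can only decrease the left side of (B.2), for any $\widehat X\in\mathcal X$. A maximizer for the corrected data therefore satisfies (B.2) for the original data.

### Step 3: The diagonal of the inverse

Now let $G$ be simple and let $\Omega=\operatorname{diag}(\omega_v)$ with all $\omega_v\ge1$. We have
$$1/(M^{-1})_{vv}=\min\{\phi^TM\phi:\ \phi_v=1\}.$$
Keep only the terms of $\phi^TM\phi$ for $v$, its edges in $P$, and their other endpoints, which are distinct. This gives
$$\frac1{(M^{-1})_{vv}}\ge\omega_v+\sum_{u:\,uv\in P}\ \min_t\frac\gamma2\big[(1-t)^2+t^2\big]=\omega_v+\frac{\gamma d_v^+}4 .$$

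If $\gamma d_v^+\le\sqrt{d_v}$, take $\omega_v=\sqrt{d_v}$. Then $v$ contributes at most $81\sqrt{d_v}$ to the bound in Lemma 2. Otherwise take $\omega_v=1$, and $v$ contributes at most $321\,d_v/(\gamma d_v^+)$. Thus
$$\mathbb E\sum_e\Delta_e\le321\,\mathcal R. \tag{B.3}$$
A wrongly declared edge has $\Delta_e\ge1/2$, so $\mathbb E\operatorname{err}\le642\,\mathcal R$.

### Step 4: Bounding $\mathcal R$

Cauchy–Schwarz gives $\sum_v\sqrt{d_v}\le\sqrt{2nm}$. Also, the term of $v$ in (4.1) is at most $2\gamma^{-2}d_v/(d_v^++1)$. We use the bound
$$\mathbb E\frac1{\mathrm{Bin}(d,q)+1}\le\frac1{(d+1)q}.$$

In case (a), let $\pi$ be the label distribution and condition on the label of $v$. Then
$$\mathbb E\frac{d_v}{d_v^++1}\le\sum_{c:\,\pi_c>0}\pi_c\,\frac{d_v}{(d_v+1)\pi_c}\le k .$$

In case (b), suppose $v$ lies in a cluster of size $n_c$. The variables $d_v^+$ and $d_v-d_v^+$ are independent, so
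$$\mathbb E\frac{d_v}{d_v^++1}\le1+\frac{(n-n_c)p}{n_cp}=\frac n{n_c}.$$

In both cases the sum over $v$ is at most $nk$. ∎

## Appendix C. Proof of Theorem 2

### Step 1: The candidates

The variables $B_e=A_e\mathbf 1\{e\notin E_i\}$ are independent, with $x_e\mathbb EB_e=\gamma/2$. Applying (B.3) with $\gamma/2$ in place of $\gamma$, for $i=1,2$, gives
$$\mathbb E\,|Q\,\triangle\,P|\lesssim\mathcal R. \tag{C.1}$$

### Step 2: The confidence scores

Fix $i$, and condition on the split and on the observed signs outside $E_i$. Then $Q_i$ is fixed, and its observed signs are still independent with means $\gamma x_e$. Each $r_e$ depends only on earlier signs in the scan.

**Lemma 3.** *Under this conditioning, for every $\varepsilon>0$,*
$$\mathbb E\sum_{e\in Q_i\cap N}\frac1{r_e}\le\frac n{\gamma^2}, \tag{C.2}$$
$$\mathbb E\,\#\{e\in Q_i\cap P:\ r_e\ge8\varepsilon\}\le\frac{16n}{\gamma^2}\log\Big(1+\frac1\varepsilon\Big)+16\,|Q_i\cap N|. \tag{C.3}$$

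*Proof.* The quantity $\langle H,X^*\rangle$ starts at $n$ and stays nonnegative. An edge of $P$ has $b^TX^*b=0$ and does not change it. An edge of $N$ has $b^TX^*b=2$ and changes it by $\gamma A_e/r_e$, whose conditional mean is $-\gamma^2/r_e$. This proves (C.2).

For (C.3), consider
$$\Psi=\log\det(H+I/\varepsilon)-\log\det H.$$
It starts at $n\log(1+1/\varepsilon)$ and stays nonnegative. By the matrix determinant lemma, the update at $e$ changes it by $\log(1+A_et')-\log(1+A_et)$, where
$$t=\frac{\gamma}{2r_e}\,b^TH^{-1}b,\qquad t'=\frac\gamma{2r_e}\,b^T(H+I/\varepsilon)^{-1}b .$$
Here $\gamma/4\le t\le\gamma/2$ and $0\le t'\le\min\{t,\gamma\varepsilon/r_e\}$. The conditional mean of the change is
$$-\int_{t'}^t\frac{\gamma x_e-s}{1-s^2}\,ds .$$

For $e\in P$ the integrand is at least $\gamma/2$. The mean change is therefore nonpositive, and it is at most $-\gamma^2/16$ when $r_e\ge8\varepsilon$. For $e\in N$ the integrand is at least $-2\gamma$, so the mean change is at most $\gamma^2$. Summing over the scan proves (C.3). ∎

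We have $\min\{1,T^2r\}=\int_0^1\mathbf 1\{r\ge s/T^2\}\,ds$. Integrate (C.3) with $\varepsilon=s/(8T^2)$, sum over $i$, and use (C.1). This gives
$$\mathbb E\sum_{e\in Q\cap P}\min\{1,T^2r_e\}\lesssim\mathcal R+\frac n{\gamma^2}\log(2T). \tag{C.4}$$

### Step 3: Putting it together

Since $X^*\in\mathcal X$, inequalities (C.1) and (C.2) give
$$\mathbb E\,\Phi(\widetilde X)\le\mathbb E\,\Phi(X^*)=\mathbb E\sum_{e\in Q\cap N}\frac1{r_e}+\mathbb E|P\setminus Q|\lesssim\frac n{\gamma^2}+\mathcal R. \tag{C.5}$$

By Fact A and the AM–GM inequality, an edge $e\in Q\cap P$ is cut with probability at most
$$\min\Big\{1,\ T\sqrt{1-\widetilde X_e}\Big\}\le\min\{1,T^2r_e\}+\frac{1-\widetilde X_e}{r_e}.$$

An edge $e\in N\setminus Q$ stays inside a cell with probability at most $2\widetilde X_e+(2/3)^T$. Indeed, if $\widetilde X_e\le1/2$, each hyperplane cuts it with probability at least $1/3$. Every other edge lies in $Q\triangle P$. Hence
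$$\mathbb E\operatorname{err}\le\mathbb E|Q\triangle P|+2\,\mathbb E\,\Phi(\widetilde X)+\mathbb E\sum_{e\in Q\cap P}\min\{1,T^2r_e\}+m(2/3)^T .$$
The last term is at most $n/\gamma^2$ by the choice of $T$. The first claim now follows from (C.1), (C.4) and (C.5).

For the second claim, put $s=\gamma^2m/n$. If $s\ge1$, then $\log\log(16+s)\lesssim\sqrt s$, and $n\sqrt s/\gamma^2=\sqrt{nm}/\gamma$. If $s<1$, then $\operatorname{err}\le m\le\sqrt{nm}/\gamma$. ∎

## Appendix D. Proof of Theorem 3

Let $\sigma$ denote the labels and put $\ell=\lceil34\log n\rceil$. Since $\lambda<n$, condition (5.1) lets us assume that $n$ is large and that $k\le n$. For an edge set $F$, write $F[S]$ for its edges with both endpoints in $S$.

### Step 1: Some unknown edge is predictable

Let $K\subseteq E$ be a fixed set of edges whose true signs are available, and let $U=E\setminus K$. Given $S\subseteq V$ and $W\subseteq U$, define guesses $g_e(K,S,W)$ for $e\in U[S]$ as follows.

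Call the components of the graph $(S,(K\cap P)[S])$ *pieces*. Declare every edge inside a piece positive. Contract the pieces, and declare the remaining edges of $U[S]$ by solving (3.1) on the resulting multigraph, with coefficients $A_e\mathbf 1\{e\in W\}$. We use a deterministic solver. The guesses then depend on the instance only through the true signs on $K[S]$ and the observed signs on $W[S]$.

**Lemma 4.** *Suppose $|U|\ge\lambda/2$. Let $S$ contain each node with probability $1/\ell$, and let $W$ contain each edge of $U$ with probability $1/2$, all independently. Then some $e=uv\in U$ satisfies*
$$\mathbb P\big(g_e\ne x_e\ \big|\ u,v\in S,\ e\notin W\big)\le\frac1{10k}.$$

*Proof.* Let $\nu$ be the number of pieces, and condition on $\sigma$ and $S$. Apply Lemma 2 with $\gamma/2$ and $\Omega=\omega I$. Its right side is at most $\nu\omega+160|U[S]|/\omega$. Optimizing $\omega$ shows that the expected number of wrong guesses is $\lesssim\sqrt{\nu|U[S]|}/\gamma$.

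The nodes of $S$ with a given label form a sample of rate $1/(k\ell)$. By (5.1) and Fact B, with probability at least $1-1/n$ all $k$ samples induce subgraphs of connectivity at least $t=c_0\lambda/(k\ell)^2$. On this event, a piece that is not a whole sample is joined to the rest of its sample by at least $t$ edges. These edges are positive and join different pieces, so they lie in $U$. Hence
$$\nu\le k+\frac2t\,|(U\cap P)[S]|.$$

Put $\mu=\mathbb E|U[S]|=|U|/\ell^2$, so that $\mu\ge\lambda/(2\ell^2)$. Because $U$ is fixed, $\mathbb E|(U\cap P)[S]|=\mu/k$. Thus
$$\mathbb E\nu\le k+1+\frac{2\mu}{kt}\lesssim\frac{k\ell^2}\lambda\,\mu .$$

By Cauchy–Schwarz, the expected number of wrong guesses is $\lesssim\mu\sqrt{k\ell^2/(\lambda\gamma^2)}$. This is at most $\mu/(20k)$ when $C$ is large. Some $e=uv\in U$ therefore has $\mathbb P(g_e\ne x_e\mid u,v\in S)\le1/(20k)$. Conditioning also on $e\notin W$ at most doubles this probability. ∎

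### Step 2: Amplification

A *design* for $e=uv\in U$ consists of a partition $V_1,\dots,V_\ell$ of $V\setminus\{u,v\}$ and a set $W\subseteq U\setminus\{e\}$. Its *vote* is the majority of the $\ell$ guesses $g_e(K,V_j\cup\{u,v\},W)$. A random design assigns nodes to classes uniformly and independently, and chooses $W$ by fair coins.

Take the edge from Lemma 4 and a random design for it. Let $\varepsilon_j$ be the error probability of the $j$th guess, given the design. Then $\mathbb E\varepsilon_j\le1/(10k)$. By Markov's inequality, with probability at least $1/2$ the average of the $\varepsilon_j$ is at most $1/(5k)$.

Fix such a design and condition on $(\sigma_u,\sigma_v)$. The $\ell$ guesses are now independent. They use disjoint sets of other labels, and their only common edge is $e$, which lies in neither $K$ nor $W$.

By symmetry of the labels, each conditional error probability depends only on whether $\sigma_u=\sigma_v$. Both cases have probability at least $1/k$, so the conditional error probability of the $j$th guess is at most $k\varepsilon_j$. These numbers average at most $1/5$. By Hoeffding's inequality, the vote is wrong or tied with probability at most $e^{-0.18\ell}\le n^{-6}$.

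### Step 3: Planning by simulation

Start with $K=\emptyset$. While $|E\setminus K|\ge\lambda/2$, do the following.

1. Draw $n$ random designs for every $e\in E\setminus K$.
2. Run each design on $n^5$ independent simulated instances of the model on $G$, supplying the simulated true signs on $K$.
3. Record the first design that makes no error, and add its edge to $K$. Abort if there is none.

By Step 2, each design drawn for the edge of Lemma 4 passes with probability at least $\frac12(1-1/n)\ge\frac13$. A design with error probability above $n^{-4}$ passes with probability at most $e^{-n}$. There are at most $n^2$ rounds and $n^5$ designs in total.

Except with probability $n^2(2/3)^n+n^5e^{-n}$, the procedure therefore finishes, and every recorded design has error probability at most $n^{-4}$. The plan takes polynomial time and is independent of the real labels and noise.

### Step 4: Putting it together

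Run the recorded votes in order on the real data, giving each vote the signs found so far. If any vote is wrong, the first wrong one received correct inputs. By a union bound, this has probability at most $n^2\cdot n^{-4}$.

The final set $K$ omits fewer than $\lambda/2$ edges. Deleting an edge lowers vertex connectivity by at most one, so $(V,K)$ is $(\lambda/2)$-vertex-connected. It is also independent of $\sigma$. By Fact B with $p=1/k$, every cluster is connected in $(V,K)$ with probability at least $1-n^{-2}$.

When all these events hold, the components of the positive edges of $K$ are exactly the clusters. The failure probabilities sum to at most $1/n$. ∎

## Appendix E. Proofs of the lower bounds

**Proof of Proposition 4.** If two labellings give different true signs to $j$ edges, the divergence between their observation laws is
$$j\gamma\log\frac{1+\gamma}{1-\gamma}\le3j\gamma^2 .$$

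(a) Fix $e=uv$ and reveal all labels except $\sigma_v$. The hypotheses $\sigma_v=\sigma_u$ and $\sigma_v=\sigma_u+1\pmod k$ each have probability $1/k$, and they give $e$ opposite signs. On average over the revealed labels, they differ on at most $1+2d_v/k\le1+2/\gamma^2$ edges. The mean divergence is thus at most $7$. By Fact C and Jensen's inequality, $e$ is misclassified with probability at least $e^{-7}/(2k)$. Sum over the $m\gtrsim nk/\gamma^2$ edges.

(b) Join two cliques of size $n/2$ by a matching of $\lambda$ edges. Obtain $\sigma'$ from $\sigma$ by exchanging labels $1$ and $2$ in the second clique. Then $\sigma'$ has the same law as $\sigma$, and their signs differ on $\mathrm{Bin}(\lambda,4/k^2)$ edges.

By Markov's inequality, the divergence is at most $24\lambda\gamma^2/k^2$ with probability at least $1/2$. With probability at least $1-2e^{-5}>0.98$, label $1$ occurs in both cliques, and then the two partitions differ. Fact C bounds the failure probability below by $\frac{0.48}4\exp(-24\lambda\gamma^2/k^2)$. ∎

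**Proof of Proposition 5.** Let $Z$ be the hidden clique, of size $s=\lfloor h^{(1-\varepsilon)/2}\rfloor$, and put $q=\lceil h/s\rceil$. Add $q-1$ disjoint $s$-cliques on new nodes, and join every other new pair with probability $1/2$. Relabel the $n\le2h$ nodes at random. Mark each edge positive independently with probability $2/3$, and mark all other pairs negative.

The result is the model with $\eta=1/3$ whose clusters are the $q$ cliques and singletons. The cliques are exchangeable, so the expected number of wrong pairs meeting $Z$ is at most $2n^{3/2-\varepsilon}/q=o(s^2)$.

With probability $1-o(1)$, some $v\in Z$ therefore lies in only $o(s)$ wrong pairs. The set $D_v$ of original nodes declared positive with $v$ then satisfies $|D_v\triangle Z|=o(s)$.

Also with probability $1-o(1)$, $Z$ is the only $s$-clique of the original graph, and every other original node has at most $0.6s$ neighbours in $Z$. In that case $Z$ is the set of original nodes with at least $0.8s$ neighbours in $D_v$. Trying every $v$ finds it. ∎
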